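# A Short Proof of the Gabow–Tarjan Theorem on Red–Green Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the elements of a finite matroid have real costs and be colored red or green. Gabow and Tarjan gave a divide-and-conquer procedure that finds a cheapest base with exactly $q$ red elements. We give a short proof of its correctness, for all costs and every choice the procedure allows. The only theorem assumed is the optimality of the greedy algorithm. Their Augmentation Theorem and their rearrangement theorem for swap sequences follow as corollaries.

For a graph with $m$ edges and rank $n$, the same argument reduces the problem to minimum spanning forest computations: two on the given graph, and the rest on $O(n)$ edges in total. This yields the Gabow–Tarjan time bound without its $n\log n$ term and without dynamic trees. With randomization it yields linear expected time.

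**Key Words.** matroid, greedy algorithm, swap, shuffle, color constraint, minimum spanning tree.

## 1. Introduction.

The greedy algorithm finds a cheapest base of a matroid, but it gives no control over how many elements of each color are used. Gabow and Tarjan [GT] showed how to obtain exactly $q$ red elements. One starts with a cheapest base having as few red elements as possible, pairs some of its green elements with red elements outside it, and exchanges the cheapest pairs. Their main theorem [GT, Theorem 3.2] is that this procedure is correct.

The difficulty is that the pairs are found in one order and used in another. In [GT] this is overcome by symmetric base exchange, an augmentation theorem, a three-case induction that inserts one swap into a sequence, and further arguments for the recursion and for the passage to a minor. The recent treatment in [GKS] builds on the same augmentation theorem and swap lemmas.

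The proof below rests on one observation. Suppose the two colors are each sorted and then shuffled together. When a red element moves ahead of the green element just before it, whether the greedy base changes depends on those two elements and not on the shuffle. So the order in which the moves are made is irrelevant.

Section 2 fixes notation and a way of breaking ties. Section 3 proves the main theorem, and deduces Theorem 3.1 and Corollaries 3.4–3.5 of [GT]. Section 4 treats graphic matroids and recovers the time bounds of Theorems 4.1–4.2 of [GT], improving the first. We do not revisit the implementations in [GT] for other matroids or for directed trees.

## 2. Matroid Preliminaries.

Throughout, $M$ is a matroid with $m$ elements and rank $n$. An element $e$ is red or green and has a real cost $c(e)$. "Smallest" refers to cost. The least and greatest numbers of red elements in a base are $\ell$ and $u$. The set of smallest bases among those with exactly $i$ red elements is $\beta_i$.

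We write $+$ and $-$ for union and difference of sets, $M-X$ for deletion, and $M/X$ for contraction. For bases $X$ and $Y$, the minor $M[X,Y]$ is formed by deleting everything outside $X\cup Y$ and contracting $X\cap Y$.

A *pair* $(g,h)$ consists of a green element $g$ and a red element $h$. Its cost is $c(g,h)=c(h)-c(g)$. To *execute* it on a set $B$ is to form $B-g+h$. It is a *swap* for a base $B$ if $g\in B$, $h\notin B$, and $B-g+h$ is a base.

For a linear order $\sigma$ of the elements, let $K(\sigma)$ be the set of elements not spanned by their predecessors. We use the following classical result [Ed].

**Greedy Theorem.** *$K(\sigma)$ is a base. If a weight function is strictly increasing along $\sigma$, then $K(\sigma)$ is the unique base of minimum weight.*

Call $c$ *generic* if elements of the same color have distinct costs and all pairs have distinct costs. Ties are removed as follows. Choose a list of the green elements and a list of the red elements. Let $t(e)$ be the position of $e$ in its list if $e$ is green, and $m$ times its position if $e$ is red. The *perturbed cost* is $c'=c+\epsilon t$. Here $\epsilon>0$ is so small that every strict inequality between the costs of two sets, or of two pairs, survives. The number $t(h)-t(g)$ determines both positions, so $c'$ is generic. Two more properties are immediate.

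**(P1)** A $c'$-smallest member of a family of sets is $c$-smallest.

**(P2)** Suppose all members of a family have the same number of elements of each color, and $X$ is a $c$-smallest member. Suppose that, in each color, $X$ consists of the earliest listed of the elements used by the family. Then $X$ is $c'$-smallest, because it minimizes both $c$ and $t$.

## 3. The General Algorithm.

This section first describes the pairs, and then shows that the procedure of [GT] finds them.

The closest earlier work is that of Gusfield [Gu], who according to [GT] obtained their general results independently and concisely. Shifting the red costs uniformly and interleaving the two orders are his ideas, and Theorem 3.1 should be regarded as a form of his result. We did not have the text of [Gu], so we cannot say how near our argument comes to his. Our comparison of proofs is with [GT] and [GKS]. That an adjacent transposition changes the greedy base by at most one exchange is standard in parametric optimization (see [Ep]). The pairing itself is a version of the Jordan–Hölder permutation of two chains of flats (see [HH]).

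Assume for now that $c$ is generic. A *shuffle* is a linear order of all the elements in which each color appears in increasing order of cost. Let $\sigma_0$ be the shuffle with all green elements first, and put $H_0=K(\sigma_0)$.

**Definition 3.1.** For a pair $(g,h)$, let $P$ consist of the green elements smaller than $g$ and the red elements smaller than $h$. The pair is *critical* if $h$ is spanned by $P+g$ but not by $P$.

**Theorem 3.1.** *Let $c$ be generic. The critical pairs are disjoint, and $H_0$ contains all their green elements and none of their red ones. For every shuffle $\sigma$, the base $K(\sigma)$ results from executing on $H_0$ those critical pairs $(g,h)$ in which $h$ precedes $g$ in $\sigma$.*

**Proof.** Transform $\sigma_0$ into $\sigma$ by moving the red elements to their places, smallest first. Each step moves a red element $h$ ahead of the green element $g$ just before it. A pair is transposed once if $h$ precedes $g$ in $\sigma$, and otherwise never.

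In such a step only $g$ and $h$ get new sets of predecessors. Since $g$ gains one, it can only leave the greedy base. Since $h$ loses one, it can only enter. All bases have the same size, so both events happen or neither does. The predecessors of $h$ change from $P+g$ to $P$, with $P$ as in Definition 3.1. Hence the step executes $(g,h)$ if this pair is critical, and otherwise changes nothing. This proves the last assertion.

When $\sigma$ has all red elements first, every critical pair is executed. Green elements never enter and red elements never leave, so the first assertion follows. □

Number the critical pairs $(g_1,h_1),\dots,(g_r,h_r)$ so that $c(h_1)<\dots<c(h_r)$. Let $H_i$ result from executing the first $i$ of them on $H_0$. We apply the theorem to two kinds of shuffle.

**Corollary 3.1.** *Let $c$ be generic. Then $r=u-\ell$. For $0\le k\le r$, executing the $k$ smallest critical pairs on $H_0$ gives the only member of $\beta_{\ell+k}$.*

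**Proof.** Choose $\lambda$ different from the cost of every pair and greater than the cost of exactly $k$ critical pairs. Subtract $\lambda$ from each red cost, and call the result $c_\lambda$. Sorting by $c_\lambda$ gives a shuffle in which $h$ precedes $g$ exactly when $c(g,h)<\lambda$. So the stated set is the unique base minimizing $c_\lambda$. On bases with a given number of red elements, $c_\lambda-c$ is constant. Thus the stated set is the unique smallest base with its number of red elements.

For $k=0$ we may take $\lambda$ arbitrarily negative, so that number is $\ell$. For $k=r$ we may take $\lambda$ arbitrarily large, so that number is $u$. □

**Corollary 3.2.** *Let $c$ be generic. Then $H_i$ is the unique smallest base among those with the same red elements as $H_i$.*

**Proof.** Take the shuffle consisting of the red elements up to $h_i$ (none if $i=0$), then all green elements, then the other red elements. Its greedy base is $H_i$. Choose weights that increase strictly along this shuffle and equal $c$ on the green elements. Then $H_i$ is the unique base of minimum weight. On bases with the same red elements, weight and cost differ by a constant. □

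For example, take a triangle with green edges of costs 1 and 9 and a red edge of cost 4. Add a red edge of cost 3 parallel to the edge of cost 1, and name edges by their costs. The critical pairs are $(1,3)$ and $(9,4)$. Corollary 3.2 describes the bases $\{1,9\},\{3,9\},\{3,4\}$. Corollary 3.1 uses the pairs in the opposite order and gives the optimal bases $\{1,9\},\{1,4\},\{3,4\}$.

Here is the procedure of [GT], with the original line numbers. Costs are now arbitrary. The red elements are indexed in any order of nondecreasing cost. In a call to $S$, the elements of the matroid $N$ form a green base $B$ and a red base $R$.

> **procedure** $S(N,B,R)$
>
> (1) If $|R|=1$, output the pair formed by the two elements of $N$, and return.
>
> (2) Split $R$ into $R_1$, its $\lfloor |R|/2\rfloor$ elements of lowest index, and $R_2=R-R_1$.
>
> (3) Choose $G_1\subseteq B$ so that $B-G_1+R_1$ is smallest among the bases of $N$ with red part $R_1$.
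>
> (4) Call $S((N-R_2)/(B-G_1),\,G_1,\,R_1)$.
>
> (5) Call $S((N-G_1)/R_1,\,B-G_1,\,R_2)$.
>
> **procedure** $A(M,q)$
>
> (6) Choose $B_\ell\in\beta_\ell$.
>
> (7) Choose $B_u$ smallest among the bases with $u$ red elements that include every red element of $B_\ell$ and no green element outside $B_\ell$.
>
> (8) If $q<\ell$ or $q>u$, report that there is no solution and stop.
>
> (9) If $\ell<u$, call $S(M[B_\ell,B_u],\,B_\ell-B_u,\,B_u-B_\ell)$.
>
> (10) Select the $q-\ell$ smallest pairs output, breaking ties in favor of the lower red index.
>
> (11) Execute the selected pairs on $B_\ell$ and return the result.

Every step can be carried out. For line 7, extend the red part of $B_\ell$ to a maximal independent red set, and complete it to a base from $B_\ell$. For line 3, complete $R_1$ to a base from $B$. The calls in lines 4–5 have the required form because $B$, $B-G_1+R_1$ and $R$ are bases of $N$.

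**Theorem 3.2 (Gabow and Tarjan).** *For arbitrary real costs and any choices in lines 3, 6 and 7, procedure $A$ returns a smallest base with exactly $q$ red elements whenever a base with $q$ red elements exists.*

**Proof.** First let $c$ be generic. By Corollary 3.1, $\beta_\ell=\{H_0\}$ and $\beta_u=\{H_r\}$. Since $H_r$ meets the conditions of line 7, we have $B_\ell=H_0$ and $B_u=H_r$.

Suppose $S$ is called on $M[H_a,H_b]$, whose elements are the $g_i$ and $h_i$ with $a<i\le b$. If $b=a+1$, it outputs $(g_b,h_b)$. Otherwise $R_1=\{h_{a+1},\dots,h_s\}$ for some $s$ with $a<s<b$. Adding $H_a\cap H_b$ to the candidates in line 3 gives bases of $M$ with the same red elements as $H_s$, and $H_s$ is among them. Corollary 3.2 therefore forces $G_1=\{g_{a+1},\dots,g_s\}$. The two recursive calls are then on $M[H_a,H_s]$ and $M[H_s,H_b]$. So line 9 outputs the critical pairs, and the result is correct by Corollary 3.1.

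Now let $c$ be arbitrary, and fix a run of $A$. We show that it is also a run for a perturbed cost. Rename the pairs $(g_1,h_1),\dots,(g_r,h_r)$ to be those of this run, in the order of output, which is the order of red index. Perturb $c$ using these lists:

- red: the red elements of $B_\ell\cap B_u$, then $h_1,\dots,h_r$, then the rest;
- green: the green elements of $B_\ell\cap B_u$, then $g_r,\dots,g_1$, then the rest.

In each color, $B_\ell$ and $B_u$ are initial segments of the list. Line 3 keeps the green elements that are paired in line 5, and these are listed before those paired in line 4. Thus by (P2) the choices in lines 3, 6 and 7 are $c'$-smallest. Both $t(h_i)$ and $t(h_i)-t(g_i)$ increase with $i$, so lines 2 and 10 also select the $c'$-smallest items. By the generic case the result is a $c'$-smallest base with $q$ red elements. By (P1) it is $c$-smallest. □

The two structural results that precede this theorem in [GT] now follow, again for arbitrary costs.

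**Corollary 3.3 (Augmentation Theorem).** *If $B\in\beta_{i-1}$ and $\beta_i\neq\emptyset$, then $B$ has a swap, and every smallest swap for $B$ produces a member of $\beta_i$.*

**Proof.** Perturb $c$, listing the elements of $B$ first in each color. By (P2), $B$ is $c'$-smallest, so it is the base that Corollary 3.1 gives for $c'$ and $i-1$ red elements. The next base of that corollary differs from $B$ by one swap, and lies in $\beta_i$ by (P1). A smallest swap costs no more than this one. □

**Corollary 3.4 (Rearrangement).** *Let $B$ be a base. Let $R=\{h_1,\dots,h_r\}$ be a set of red elements outside $B$, indexed by nondecreasing cost, whose union with the red part of $B$ is independent. Starting from $B$, for $i=1,\dots,r$ execute any smallest swap $(g_i,h_i)$ that brings in $h_i$. Sort these swaps by cost, breaking ties by index. Then they can be executed on $B$ in sorted order, and each in its turn is a smallest swap with red element in $R$.*

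**Proof.** Delete everything outside $B\cup R$ and contract the red part of $B$. This preserves the swaps in question. Now $B$ is the set of green elements, $\ell=0$, and $u=r$.

Perturb $c$ with the red list $h_1,\dots,h_r$ and a green list ending in $g_r,\dots,g_1$. Every other green element that could be swapped for $h_i$ at step $i$ is listed before $g_i$. So $(g_i,h_i)$ remains a smallest swap for $h_i$ under $c'$.

For $c'$ we have $H_0=B$, and every red element is in a critical pair. If the base before step $i$ is $H_{i-1}$, Corollary 3.2 shows that the base after it is $H_i$. Hence the $(g_i,h_i)$ are the critical pairs. The stated order is their order by $c'$. By Corollary 3.1 and (P1), executing them in this order passes through $\beta_0,\dots,\beta_r$. So each is a smallest swap. □

## 4. Graphic Matroids.

For a graph, the problem asks for a smallest spanning forest with $q$ red edges. The bound of [GT, Theorem 4.1] is $O(m\log\log_{(2+m/n)}n+n\log n)$, where the second term pays for finding all the pairs with dynamic trees. This section shows that it is enough to search on the parameter $\lambda$ of Corollary 3.1.

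We examine the smallest edges at each vertex, as in Borůvka's algorithm and in the degree-constrained algorithm of [GT, Section 4.2]. Testing a median parameter value is Megiddo's technique [M]. It was combined with graph reduction for planar spanning tree problems in [FS]. We have not found the resulting bound for general graphs in the literature.

We assume there are no isolated vertices, and that costs can be added, subtracted and compared in constant time.

**Theorem 4.1.** *A smallest spanning forest with $q$ red edges can be found, if one exists, by comparison-based minimum spanning forest computations and $O(m)$ further time and space. Two of the computations are on the given graph. The others are on multigraphs with $O(n)$ edges in total.*

**Proof.** Perturb the costs, treating $\epsilon$ symbolically, so that they are generic. Two minimum spanning forest computations give $H_0$ and $H_r$, one with all green edges first and one with all red edges first. Check that $\ell\le q\le u$. Set $N=M[H_0,H_r]$, $F=H_0\cap H_r$ and $k=q-\ell$.

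By Corollary 3.1 the following invariant holds. The edges of $N$ form a green spanning forest and a red spanning forest, each with $r$ edges. The answer is $F$ together with the smallest spanning forest of $N$ having $k$ red edges.

If $r<4$, finish by inspection. Otherwise discard isolated vertices, leaving $p>r$ vertices. Each vertex $v$ has a smallest green edge $g_v$ and a smallest red edge $h_v$. Let $\lambda$ be the $\lceil p/2\rceil$-th smallest of the numbers $c(g_v,h_v)$. Compute the minimum spanning forest $T$ of $N$ for $c_\lambda$, resolving the one tie in favor of the red edge. This amounts to increasing $\lambda$ slightly. So $T$ is one of the forests that Corollary 3.1 gives for $N$. Let it have $j$ red edges.

Along that sequence of forests, red edges only enter and green edges only leave. Hence each of the following reductions preserves the invariant.

- If $j\le k$, contract the red edges of $T$ and add them to $F$. Delete the green edges outside $T$, and decrease $k$ by $j$. The new value of $r$ is $r-j$.
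- If $j>k$, contract the green edges of $T$ and add them to $F$. Delete the red edges outside $T$. The new value of $r$ is $j$.

Apply the appropriate reduction and repeat.

It remains to show that $r$ decreases geometrically. The forest $T$ contains the first edge at each vertex in the order used. This is $h_v$ if $c(g_v,h_v)\le\lambda$, and $g_v$ otherwise. The first case holds for at least $p/2$ vertices. By genericity at most two vertices have $c(g_v,h_v)=\lambda$, so the second case holds for at least $\lfloor p/2\rfloor-1\ge(r-2)/2$ vertices. An edge has two ends, so
$$j\ge r/4,\qquad r-j\ge (r-2)/4\ge r/8 .$$
Each round thus multiplies $r$ by at most $7/8$, and the graphs $N$ have at most $16n$ edges altogether. With linear-time selection [BFPRT], the other work in a round is $O(r)$. □

**Corollary 4.1.** *A smallest spanning forest with $q$ red edges can be found deterministically in time $O(m\log\log_{(2+m/n)}n)$ and space $O(m)$. A randomized algorithm finds it in expected time $O(m)$.*

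**Proof.** Logarithmic factors are understood to be at least 1. A minimum spanning forest can be found by comparisons in time $O(m\log\log_{(2+m/n)}n)$ and linear space [CT, T]. With this algorithm, all computations after the first two take time $O(n\log\log n)$ together. If $m/n\ge\log\log n$, this is $O(m)$. Otherwise $\log\log_{(2+m/n)}n=\Omega(\log\log n)$, and the stated bound again absorbs it. For the second assertion use the comparison-based algorithm of [KKT], whose expected time is linear. □

Coloring the edges at one vertex red gives the degree-constrained spanning tree problem, so the bound of [GT, Theorem 4.2] is a special case. The sorting lower bound of [GT, Lemma 4.1] does not apply here, because it concerns algorithms that output every pair.

## References

[BFPRT] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan, "Time bounds for selection," *J. Comput. System Sci.* 7 (1973), pp. 448–461.

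[CT] D. Cheriton and R. E. Tarjan, "Finding minimum spanning trees," *SIAM J. Comput.* 5 (1976), pp. 724–742.

[Ed] J. Edmonds, "Matroids and the greedy algorithm," *Math. Programming* 1 (1971), pp. 127–136.

[Ep] D. Eppstein, "Geometric lower bounds for parametric matroid optimization," *Discrete Comput. Geom.* 20 (1998), pp. 463–476.

[FS] D. Fernández-Baca and G. Slutzki, "Linear-time algorithms for parametric minimum spanning tree problems on planar graphs," *Theoret. Comput. Sci.* 181 (1997), pp. 57–74.

[GKS] J. Gorski, K. Klamroth and J. Sudhoff, "Biobjective optimization problems on matroids with binary costs," arXiv:2108.00709.

[GT] H. N. Gabow and R. E. Tarjan, "Efficient algorithms for a family of matroid intersection problems," Report CU-CS-214-82, University of Colorado, 1982; *J. Algorithms* 5 (1984), pp. 80–131. Numbering follows the report.

[Gu] D. Gusfield, "Matroid optimization with the interleaving of two ordered sets," *Discrete Appl. Math.* 8 (1984), pp. 41–50.

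[HH] K. Hayashi and H. Hirai, "Two flags in a semimodular lattice generate an antimatroid," arXiv:2204.03188.

[KKT] D. R. Karger, P. N. Klein and R. E. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM* 42 (1995), pp. 321–328.

[M] N. Megiddo, "Combinatorial optimization with rational objective functions," *Math. Oper. Res.* 4 (1979), pp. 414–424.

[T] R. E. Tarjan, *Data Structures and Network Algorithms*, SIAM, Philadelphia, 1983, Chapter 6.
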